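# How Far Can Regret-Parity Be Improved? A 1.9007 Lower Bound for Forecast-Based Admission Control

Claude

*Autonomous unpublished manuscript*

Zhang, Shi, Qin and Hua proved that, in two-class admission control with arbitrarily correlated demands, their regret-parity policy incurs at most twice the expected regret of an optimal online policy. That policy uses the current conditional distribution of demand, the *forecast*, but no model of how forecasts are revised. We prove that no policy based only on the history of forecasts can guarantee a factor below $\Gamma=1.90076\ldots$, whatever its memory, randomization or running time. The bound holds for all prices $r_1>r_2>0$, using a large inventory and exogenous signals. It needs just two instances, whose forecasts agree at every information set that both can reach. For such pairs $\Gamma$ is exact: a policy tailored to the pair always attains it on both instances. Among memoryless forecast-based policies, the factor 2 is optimal. These results extend to any number of classes under a fairness constraint. Without fairness, three classes rule out any price-independent factor for forecast-based policies. The best factor that one forecast-based rule attains on all two-class instances therefore lies in $[\Gamma,2]$; we do not determine it.

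*Key words*: admission control; revenue management; regret minimization; forecast updating; lower bounds; online vertex cover

## 1. Introduction

We study how well a firm can sell a fixed inventory when it has exact demand forecasts but does not know how they will evolve. The firm has $M$ units and $T$ periods. Class-1 customers pay $r_1$, Class-2 customers pay $r_2<r_1$, and each Class-2 request must be accepted or rejected on arrival. Demands may be correlated with each other and with outside news. The regret of a policy is the revenue it loses relative to a clairvoyant seller.

Zhang et al. [13] introduced the *regret ratio* for this model, which compares the expected regret of a policy with that of an optimal online policy. Their regret-parity policy has ratio at most 2. It also needs much less input than the optimal policy. It requires only the conditional distribution of future demand, whereas dynamic programming requires the joint law of demand and all future news. A firm may well have the first without the second.

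It is natural to ask whether better use of the same input can substantially lower the factor 2. In ski rental, a suitable randomized rule lowers 2 to $e/(e-1)\approx1.582$ [5], even when the purchase price is a supermartingale [9]. We show that no comparable gain is available in admission control.

### 1.1. Main Results and Contributions

Let $s=1.19967\ldots$ be the positive root of $s\tanh s=1$, and put

$$\Gamma=1+\frac e2\sqrt{s^2-1}=1.90076\ldots$$

First, no forecast-based policy guarantees a regret ratio below $\Gamma$, for any prices $r_1>r_2>0$, even with an additive constant allowed (Theorem 1). Without further input, the guarantee of [13] therefore cannot be lowered by as much as 5%. The proof constructs *twins*: two instances that give the same forecast at every information set reachable in both. Our twins have the same demand distribution and differ only in when the news arrives.

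Second, regret-parity is optimal among memoryless forecast-based policies, already for one unit of inventory (Theorem 2). In particular, the analysis in [13] is tight.

Third, $\Gamma$ is the exact worst-case cost of not knowing which of two twins is in force. For every pair of twins, some policy has ratio at most $\Gamma$ on both (Theorem 3). This policy depends on the pair, so it does not close the gap between $\Gamma$ and 2 for a rule that must serve all instances.

Finally, these statements hold for any number of classes under the fairness constraint of [13] (Theorem 4). That paper asks whether the constraint can be removed. For forecast-based policies it cannot: with three classes, the ratio is unbounded over prices (Theorem 5).

### 1.2. Relevant Literature

**Revenue management with correlated demands.** Regret-parity belongs to the cost-balancing family of Levi et al. [7]. We know of no earlier lower bound on the regret ratio of general forecast-based policies in the model of [13]. Ball and Queyranne [1] prove tight bounds for policies with no demand information, measured against clairvoyant revenue. Goldberg and Chen [3] and Cetin et al. [2] obtain additive guarantees under general correlations by nested simulation of the information process. Their policies use the law of future news, so our lower bounds do not apply to them.

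**Ski rental and online vertex cover.** Karlin et al. [5] determined the ratio $e/(e-1)$ for ski rental, and Ma and Tzamos [9] extended it to supermartingale stopping. Our Theorem 2 adapts the standard ski-rental argument against memoryless rules.

The constant $\Gamma$ and the function $\varphi$ of §2.2 are due to Wang and Wong [12], who gave a $\Gamma$-competitive algorithm for online fractional vertex cover with vertex arrivals. Lu [8] proved that ratio optimal, and we use the closed form stated there. Tang [11] proved the corresponding result for fractional matching. In those problems the adversary chooses a graph and the benchmark is offline. Here the decisions only increase one of two counters, the forecasts are true conditional distributions, and the benchmark is itself online. Our proof does not use the lower bounds of [8, 11].

The analysis in §4 is a Bayesian version of the charging and threshold-rounding arguments in [12]. Kesselheim et al. [6] develop the general approach of designing online algorithms from posteriors and a minimax theorem.

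**Other related work.** Processes with the same law can differ in how they release information. Hoover and Keisler [4] study the resulting hierarchy. Our results quantify this distinction for one control problem.

### 1.3. Organization

Section 2 gives the model. Section 3 proves the two-class lower bounds, and §4 proves the matching upper bound for twins. Section 5 treats multiple classes, and §6 concludes.

## 2. Two-Class Problem Formulation

The parameters are $T$, $M$ and $r_1>r_2>0$. An *instance* consists of a finite probability space, information sets $f_1,\dots,f_T$, and a demand path $D=(D_1,\dots,D_T)$. Here $D_t\in\{0,1,2\}$ is the class arriving in period $t$, with 0 meaning no arrival. The set $f_t$ determines $D_t$ and all earlier information sets, and it may include outside news. Decisions affect neither demand nor news.

A *policy* decides in period $t$ from $f_t$ and an independent random seed. Class-1 customers are accepted while stock lasts. The regret $\mathcal R(\pi)$ is the clairvoyant revenue on $D$ minus the revenue of $\pi$. An *optimal policy* $\pi^o$ minimizes $\mathbb E[\mathcal R(\pi)]$ in the given instance.

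Let $u_t$ and $\bar u_t$ count the Class-2 customers accepted and not accepted through period $t$. Let $u^*$ and $\bar u^*$ be the final counts of the clairvoyant seller, which depend only on $D$. Proposition 1 of [13] states that

$$\mathcal R(\pi)=(r_1-r_2)(u_T-u^*)^++r_2(\bar u_T-\bar u^*)^+. \tag{1}$$

### 2.1. Forecast-Based Policies and Twins

The *forecast* in period $t$ is $\mathcal I_t=\mathbb P(D\in\cdot\mid f_t)$. It records the past arrivals and the full joint distribution of the future ones.

**DEFINITION 1.** A *forecast-based policy* is one rule, used in all instances, whose decision in period $t$ is a function of the parameters, $\mathcal I_1,\dots,\mathcal I_t$, and the seed. It is *memoryless* if each decision uses a fresh coin whose bias depends only on the parameters, $t$, the current inventory and $\mathcal I_t$. It *guarantees ratio* $\gamma$ if $\mathbb E[\mathcal R(\pi)]\le\gamma\,\mathbb E[\mathcal R(\pi^o)]$ in every instance.

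With $x$ units left, regret-parity accepts with the probability $\theta$ that solves

$$\theta\,(r_1-r_2)\,\mathbb P(A^1\ge x\mid f_t)=(1-\theta)\,r_2\,\mathbb P(A^{1,2}<x\mid f_t),$$

where $A^1$ and $A^{1,2}$ count later Class-1 arrivals and all later arrivals. It is therefore memoryless, and it guarantees ratio 2 by Theorem 1 of [13].

**DEFINITION 2.** Two instances are *twins* if they differ only in their probability measures $\mathbb P^0,\mathbb P^1$, and

$$\mathbb P^0(D\in\cdot\mid f_t)=\mathbb P^1(D\in\cdot\mid f_t)$$

whenever $f_t$ has positive probability under both. A *common policy* is a single policy on their shared information sets.

A common policy may be designed with full knowledge of both measures, but it is not told which one is in force. Every forecast-based policy acts on twins as a common policy.

### 2.2. The Function of Wang and Wong

Put $c=(s^2-1)/4$ and $q(y)=c+y(1-y)$. For $y\in[0,1]$ define

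$$\varphi(y)=e\sqrt c\,\exp\Big(-\int_0^y\frac{z\,dz}{q(z)}\Big),\qquad \tau(y)=\frac{1-y}{\varphi(y)},\qquad \kappa(y)=\frac{1-y}{\varphi(y)^2}.$$

Thus $\varphi$ is positive and decreasing, and $\Gamma=1+\varphi(0)$. For continuous $\psi$ let

$$(\mathcal A\psi)(x)=\int_x^1\kappa(y)\,\psi(1-y)\,dy .$$

The next lemma is proved in the Appendix.

**LEMMA 1.** (a) *The function $\tau$ is strictly decreasing, $\tau(1)=0$, and $\tau(y)\tau(1-y)<1$.*

(b) *We have $\dfrac{d}{dy}\varphi(1-y)=\tau(y)$ and $\dfrac{-\tau'(y)\,\tau(y)}{1-\tau(y)\tau(1-y)}=\kappa(y)$.*

(c) *There is a probability measure $\mu$ on $[0,1]$ such that $\int(1+\tau)\,d\mu=\Gamma$ and $\int\mathcal A\psi\,d\mu=\int\psi\,d\mu$ for all continuous $\psi$.*

## 3. Lower Bounds

We turn labeled trees into twins and then choose the trees. Each node represents a demand scenario. Even-depth nodes penalize accepting too many customers, and odd-depth nodes penalize rejecting too many. Each edge represents a block of periods in which the firm cannot avoid the penalties of both endpoints.

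### 3.1. Labeled Trees

Consider a finite rooted tree with ordered children, at least one edge, and labels $a_v\ge0$. If $v$ has children $v_1,\dots,v_k$, put

$$a_v^+=a_{v_1},\qquad \delta_{v_j}=a_{v_j}-a_{v_{j+1}},$$

with the convention $a_{v_{k+1}}=-1$. For a leaf put $a_v^+=-1$. In both cases $\sum_j\delta_{v_j}=1+a_v^+$.

The tree is *admissible* if sibling labels strictly decrease, every non-leaf has a positive label, and $a_va_v^+<1$ for all $v$. Define weights $\beta_v>0$ and masses $m_v\ge0$, both equal to 1 at the root, by

$$\beta_w=\beta_v\,\frac{\delta_w}{1-a_wa_w^+},\qquad m_w=m_v\,\frac{a_w\delta_w}{1-a_wa_w^+}\qquad(w\text{ a child of }v). \tag{2}$$

The *value* of the tree is

$$\frac{\sum_v m_v(1+a_v^+)}{\sum_v m_v}. \tag{3}$$

**EXAMPLE 1.** Let the root have label $1/2$ and two children with labels 1 and 0. Give the first child one child with label 0. The root and its first child have mass 1, and the other nodes have mass 0. The value is $(2+1)/2=3/2$. □

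### 3.2. Instance Description

Fix an admissible tree and a positive integer $L$. Let $M$ be $L$ times the number of edges, and let $T=3M$. The *side* of a node is its depth modulo 2.

**Routes.** The *route* of a node $z$ is a list of non-root nodes. Walk from the root to $z$. At each proper ancestor of $z$, list its children in order, up to and including the one on the walk. Finally list all children of $z$. The portion of a route up to a node $w$ is the same for all routes containing $w$.

Give the root index $i=1$, and give its $j$th child index $j$. If $v$ has parent $v'$, give the $j$th child of $v$ index $i(v')+j$.

Associate each entry $w$ of a route with the pair $\{v,w\}$, where $v$ is its parent. The next entry is either the next sibling of $w$ or the first child of $w$. In both cases, one member of the pair is replaced by a node of the same side whose index is larger by one. Consequently $w$ has position

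$$i(v)+i(w)-1 \tag{4}$$

on the route. Put $h_v=(i(v)-1)L$, so that $0\le h_v<M$.

**Demands.** Let $\ell_v=r_1-r_2$ on side 0 and $\ell_v=r_2$ on side 1. In both twins a *target* node $V$ is drawn with

$$\mathbb P(V=v)=\frac{\beta_v}{Z\ell_v},\qquad Z=\sum_v\frac{\beta_v}{\ell_v}.$$

A Class-2 customer arrives in each of the first $M$ periods. If $V$ is on side 0, they are followed by $M-h_V$ Class-1 customers and then $M$ Class-2 customers. If $V$ is on side 1, they are followed only by $h_V$ Class-2 customers.

For $t\le M$, the *counter* of a node is $u_t$ on side 0 and $\bar u_t$ on side 1. The *overshoot* of $v$ is the positive part of its counter minus $h_v$. It never decreases. Comparing revenues directly gives

$$\mathcal R(\pi)\ge\ell_V\cdot(\text{overshoot of }V\text{ after period }M), \tag{5}$$

with equality if all later customers are accepted while stock lasts.

**News.** The $k$th *round* consists of periods $(k-1)L+1,\dots,kL$ and belongs to the $k$th node on the route of $V$. For the children of each node $v$, define

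$$\sigma_{v_1}=a_va_{v_1},\qquad \sigma_{v_j}=a_{v_j}/a_{v_{j-1}}\quad(j\ge2).$$

These numbers lie in $[0,1)$. Under $\mathbb P^b$, suppose that all rounds before that of $w$ have been played.

- If $w$ is on side $1-b$, its round is played.
- If $w$ is on side $b$, its round is played with probability $\sigma_w$, by an independent coin. Otherwise it and all later rounds are cancelled.

At the start of a played round, the name of its node is announced. The target is announced in the first period after the last played round, or in period 1 if none is played. The information sets consist of these announcements and the arrivals. Cancelling a round changes the news but not the arrivals.

Let $\rho_w^b$ be the product of $\sigma_z$ over the side-$b$ nodes $z$ on a route, up to and including $w$. At the root put $\rho^b=1$. Given any target whose route contains $w$, the round of $w$ is played with probability $\rho^b_w$ under $\mathbb P^b$.

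**LEMMA 2.** *These two instances are twins.*

*Proof.* After the target is announced, the forecast is a point mass. Before that, $f_t$ is determined by $t$ and the node $w$ of the current round, and

$$\mathbb P^b(f_t,\,V=z)=\rho_w^b\,\mathbb P(V=z)\,\mathbb 1(w\text{ is on the route of }z).$$

The factor $\rho_w^b$ cancels upon conditioning on $f_t$. **Q.E.D.**

### 3.3. Performance Analysis

Let $a>0$ be the label of the root, and weight the twins by $\lambda_0=a$ and $\lambda_1=1$. For $v$ on side $b$ put

$$o_v=\lambda_b\rho_v^b,\qquad \bar o_v=\lambda_{1-b}\rho_v^{1-b}.$$

We claim that for every node $v$ and every child $w$ of $v$,

$$o_v=a_v\bar o_v,\qquad \bar o_w=o_v,\qquad \beta_vo_v=a\,m_v. \tag{6}$$

The first identity holds at the root. The children of $v$ directly follow it on a route and lie on the opposite side. Hence $\bar o_{v_j}=o_v$ and, inductively,

$$o_{v_j}=\bar o_v\,\sigma_{v_1}\cdots\sigma_{v_j}=\bar o_va_va_{v_j}=o_va_{v_j}.$$

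This proves the first two identities. The third follows from (2).

**LEMMA 3.** *Let $\pi^{o,b}$ be optimal under $\mathbb P^b$. Then*

$$\sum_b\lambda_b\,\mathbb E^b[\mathcal R(\pi^{o,b})]\le\frac{aL}{Z}\sum_vm_v .$$

*Proof.* Under $\mathbb P^b$ use the following policy.

- In the first round, accept everyone if $b=0$ and reject everyone if $b=1$.
- In a later round, accept everyone if its node is on side 0, and otherwise reject everyone.
- Once $V$ is announced, leave the counter of $V$ unchanged through period $M$.
- After period $M$, accept everyone.

By induction, at the end of a round the side-$b$ member of its pair has counter $h+L$, and the other member has counter $h$. Here $h$ denotes the threshold of the node concerned.

Suppose $V=v$. If $v$ is the root or its round is played, then $v$ belongs to the pair of every subsequent round. Its final overshoot is then at most $L$ if it is on side $b$, and zero otherwise. If the round of $v$ is not played, then every node of its side met so far has a smaller index, and its overshoot is zero.

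By equality in (5), the weighted regret is at most $(L/Z)\sum_v\beta_vo_v$. Now apply (6). **Q.E.D.**

**LEMMA 4.** *Every common policy $\pi$ satisfies*

$$\sum_b\lambda_b\,\mathbb E^b[\mathcal R(\pi)]\ge\frac{aL}{Z}\sum_vm_v(1+a_v^+).$$

*Proof.* It suffices to fix the seed. The counters at the end of the round of $w$ then depend on $w$ alone, and not on the twin or the target.

For $v$ with children $v_1,\dots,v_k$, let $X_{v,0}$ be its overshoot at the end of its own round, with $X_{v,0}=0$ at the root. Let $X_{v,j}$ be its overshoot at the end of the round of $v_j$. By (4), that round ends when $u_t+\bar u_t=h_v+h_{v_j}+L$. Therefore

$$X_{v,j}+X_{v_j,0}\ge L. \tag{7}$$

Condition on $V=v$ and sum probabilities over the twins with weights $\lambda_b$. The round of $v$ is played with weight $o_v+\bar o_v$, where the root has a fictitious round at time 0. The round of $v_j$ is played with weight $o_v(1+a_{v_j})$. Taking differences, the last played round is

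- that of $v$ with weight $\bar o_v(1-a_va_v^+)$, and
- that of $v_j$ with weight $o_v\delta_{v_j}$.

The conventions involving $-1$ make these formulas valid for leaves and last children. Since overshoots never decrease, (5) gives

$$Z\sum_b\lambda_b\mathbb E^b[\mathcal R(\pi)]\ge\sum_v\beta_v\Big[\bar o_v(1-a_va_v^+)X_{v,0}+\sum_jo_v\delta_{v_j}X_{v,j}\Big].$$

For a child $w$ of $v$, (2) and (6) give $\beta_w\bar o_w(1-a_wa_w^+)=\beta_vo_v\delta_w$. The right side therefore equals

$$\sum_v\sum_j\beta_vo_v\delta_{v_j}\,(X_{v_j,0}+X_{v,j}).$$

By (7), this is at least $L\sum_v\beta_vo_v(1+a_v^+)$. Apply (6) once more. **Q.E.D.**

It remains to find good trees. We choose the labels so that mass passes between generations approximately according to $\mathcal A$. The invariant measure of Lemma 1 then makes every generation equally important, and the loss from the last generation becomes negligible.

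**LEMMA 5.** *For every $\gamma<\Gamma$, some admissible tree has value greater than $\gamma$.*

*Proof.* Choose $N\ge1$ with $N\Gamma/(N+1)>\gamma$, and put

$$F=\sum_{d=0}^{N-1}\mathcal A^d(1+\tau),\qquad S=\sum_{d=0}^{N}\mathcal A^d\mathbf 1 .$$

Lemma 1(c) gives $\int F\,d\mu=N\Gamma$ and $\int S\,d\mu=N+1$. Hence $F(x)/S(x)>\gamma$ for some $x\in[0,1]$.

For a positive integer $n$ write $\tau_j=\tau(j/n)$. Build a tree whose nodes have types in $\{0,\dots,n\}$, where a node of type $i$ has label $\tau_{n-i}$. The root has a type $i_n\ge1$ chosen so that $i_n/n\to x$. Nodes of type 0 or depth $N$ are leaves. Every other node, of type $i$, has children of types $n-j$ for $j=i,\dots,n$, in that order.

Those children have labels $\tau_i>\dots>\tau_n=0$, and $\tau_{n-i}\tau_i<1$. So the tree is admissible.

For $j<n$ put

$$\omega_j=\frac{\tau_j(\tau_j-\tau_{j+1})}{1-\tau_j\tau_{n-j}},\qquad(\mathcal A_n\psi)(i/n)=\sum_{j=i}^{n-1}\omega_j\,\psi(1-j/n).$$

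By (2), the child of $v$ with label $\tau_j>0$ has mass $m_v\omega_j$ if its depth is below $N$, and at most this mass at depth $N$. Nodes with label zero have mass zero. Thus the value (3) is at least

$$\frac{\sum_{d=0}^{N-1}\mathcal A_n^d(1+\tau)(i_n/n)}{\sum_{d=0}^{N}\mathcal A_n^d\mathbf 1(i_n/n)}. \tag{8}$$

By Lemma 1(b) and smoothness, $\omega_j=\kappa(j/n)/n+O(n^{-2})$ uniformly in $j$. So the operators $\mathcal A_n$ are uniformly bounded in the maximum norm. For continuous $\psi$, the difference $\mathcal A_n\psi-\mathcal A\psi$ tends to zero uniformly on the grid. By induction the same holds for each fixed power. Hence (8) tends to $F(x)/S(x)>\gamma$. **Q.E.D.**

Take $0\le\gamma<\Gamma$ and a tree from Lemma 5. Lemmas 3 and 4 show that

$$\sum_b\lambda_b\big(\mathbb E^b[\mathcal R(\pi)]-\gamma\,\mathbb E^b[\mathcal R(\pi^{o,b})]\big)$$

is at least a positive constant times $L$, where the constant depends on neither $L$ nor $\pi$. Taking $L$ large proves our main result.

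**THEOREM 1.** *For all $r_1>r_2>0$, $0\le\gamma<\Gamma$ and $C\ge0$, there are twins, with suitable $M$ and $T$, such that every common policy $\pi$ satisfies*

$$\mathbb E[\mathcal R(\pi)]>\gamma\,\mathbb E[\mathcal R(\pi^o)]+C$$

*in at least one of them. In particular, no forecast-based policy guarantees a ratio below $\Gamma$.*

### 3.4. Memoryless Policies

**THEOREM 2.** *For all $r_1>r_2>0$, no memoryless forecast-based policy guarantees a ratio below 2, even on instances with $M=1$.*

*Proof.* Suppose one guarantees $\gamma\in(1,2)$. Fix $0<\epsilon<1/2$ and $N\ge1$, and let $T=N+1$.

In scenario 0, Class-2 customers arrive in periods $1,\dots,N$, followed by one Class-1 customer. In scenario $j\in\{1,\dots,N\}$, the only arrivals are Class-2 customers in periods $1,\dots,j$. Give scenario 0 weight $1/(r_1-r_2)$ and every other scenario weight $\epsilon/r_2$.

Let $\nu_t$ be the distribution proportional to these weights on $\{0,t,\dots,N\}$. Let $\theta_t$ be the acceptance probability in period $t$ with one unit left and forecast $\nu_t$. We compute regrets with the unnormalized weights, which does not change ratios.

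Take prior $\nu_t$ and announce the scenario in period $t$. The optimal regret is zero, so the policy never accepts before period $t$ under forecast $\nu_t$.

Now delay the announcement to period $t+1$. Waiting has regret $\epsilon$, while the policy has regret at least $\theta_t+(1-\theta_t)\epsilon$. Hence

$$\theta_t\le\bar\theta:=\frac{(\gamma-1)\epsilon}{1-\epsilon}<1 .$$

Finally take prior $\nu_1$ and no outside news. After $t$ Class-2 arrivals the forecast is $\nu_t$. Accepting at once has regret 1. With $S_t=\prod_{k\le t}(1-\theta_k)$, the guarantee gives

$$\gamma\ge1-S_N+\epsilon\sum_{t=1}^NS_t .$$

In particular $S_N\le\gamma/(\epsilon N)$. Also $S_t\ge(1-\bar\theta)^t$. Letting $N\to\infty$ yields $\gamma\ge1+(1-\gamma\epsilon)/(\gamma-1)$. Letting $\epsilon\to0$ gives $(\gamma-1)^2\ge1$, a contradiction. **Q.E.D.**

## 4. Matching Upper Bound for Twins: The Band Policy

We now show that no pair of twins forces a ratio above $\Gamma$. For $p,x\in[0,1]$ define

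$$g(p)=\min\{y\in[0,1]:p\,\tau(y)\le1-p\},\qquad \Psi(p,x)=x-p\big(x+\varphi(1-x)\big).$$

**LEMMA 6.** (a) *The function $\Psi(p,\cdot)$ is nonincreasing on $[0,g(p)]$.*

(b) *We have $\Psi(p,x)\le0$ if and only if $x\le1-g(1-p)$. Moreover, $g(p)\le1-g(1-p)$.*

(c) *We have $\Psi(p,x)\ge1-\Gamma$ and $\Psi(p,x)\ge x-\Gamma p$.*

*Proof.* Lemma 1(b) gives $\partial_x\Psi=1-p-p\tau(x)$, which proves (a).

The inequality $\Psi(p,x)\le0$ is equivalent to $(1-p)\tau(1-x)\le p$, that is, to $1-x\ge g(1-p)$. Since $\Psi(p,g(p))\le\Psi(p,0)\le0$, part (b) follows.

For (c), note that $\Psi(p,x)\ge-\varphi(1-x)\ge-\varphi(0)$, and that $x+\varphi(1-x)$ increases to $\Gamma$ at $x=1$. **Q.E.D.**

### 4.1. Policy Description

Fix twins and deterministic optimal policies $\pi^0,\pi^1$ for them, extended arbitrarily to information sets of probability zero. Write $u_t^b,\bar u_t^b$ for their counts.

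Fix $\lambda\in[0,1]$. Let $\mathbb Q$ be the law obtained by drawing a bit $B$ with $\mathbb Q(B=1)=\lambda$ and then running $\mathbb P^B$. Put $p_t=\mathbb Q(B=1\mid f_t)$.

The *band policy* $\hat\pi$ starts from $x_0=1/2$ and draws one uniform $Y\in[0,1]$. In period $t$ it does the following.

1. Let $x_t$ be the point of $[g(p_t),\,1-g(1-p_t)]$ closest to $x_{t-1}$.
2. Set $J_t=1$ if $Y<x_t$, and $J_t=0$ otherwise.
3. If a Class-2 customer arrives, mark the customer accepted if $u_{t-1}<u_t^{J_t}$, and rejected otherwise.

Here $u_t,\bar u_t$ count the marks, and a customer marked accepted is served if stock remains. On information sets of $\mathbb Q$-probability zero the policy is arbitrary.

With these counts, the right side of (1) is an upper bound on $\mathcal R(\hat\pi)$. Indeed, (1) applies as it stands unless some customer marked accepted is not served. In that case all units are sold, so the number of Class-2 sales lies between $u^*$ and $u_T$.

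### 4.2. Performance Analysis

For $i\ge1$, say that a policy *holds acceptance token* $i$ at time $t$ if $u_t\ge i$. It *holds rejection token* $i$ if $\bar u_t\ge i$. Given $D$, the right side of (1) is a nonnegative linear combination of the indicators of tokens held at time $T$.

If $\hat\pi$ marks an acceptance in period $t$, then $u_t\le u_t^{J_t}$. If it marks a rejection, then $\bar u_t\le\bar u_t^{J_t}$. Thus

$$\hat\pi\text{ acquires a token in period }t\text{ only if }\pi^{J_t}\text{ holds it at time }t. \tag{9}$$

**LEMMA 7.** *For every token and every $d$ with $\mathbb Q(D=d)>0$,*

$$\mathbb Q(\hat\pi\text{ holds it at }T\mid D=d)\le\Gamma\;\mathbb Q(\pi^B\text{ holds it at }T\mid D=d).$$

*Proof.* By Definition 2, $B$ and $D$ are independent given $f_t$. Hence $p_t=\mathbb Q(B=1\mid f_t,D=d)$, and $(p_t)$ is a martingale even after conditioning on $D=d$. We work under this conditional law.

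Write $p_t^1=p_t$, $p_t^0=1-p_t$, $x_t^1=x_t$ and $x_t^0=1-x_t$. For both values of $b$, the number $x_t^b$ is the projection of $x_{t-1}^b$ onto $[g(p_t^b),1-g(1-p_t^b)]$. Define $\xi_t$ and $\Theta_t$ according to which of $\pi^0,\pi^1$ hold the token at time $t$:

| Holders | $\xi_t$ | $\Theta_t$ |
|---|---|---|
| Neither | $0$ | $0$ |
| Only $\pi^b$, since period $t_0$ | $\max_{t_0\le k\le t}x_k^b$ | $\Psi(p_t^b,\xi_t)$ |
| Both | $1$ | $1-\Gamma$ |

The same $Y$ is used in all periods. So by (9), the probability that $\hat\pi$ holds the token, given $f_T$, is at most $\xi_T$.

Let $\Theta_t'$ be the expression for $\Theta_{t-1}$ with $p_t$ in place of $p_{t-1}$, and let $\Theta_0=\Theta_1'=0$. Each expression is affine in the posterior, so $\mathbb E[\Theta_t']=\mathbb E[\Theta_{t-1}]$. We check that $\Theta_t\le\Theta_t'$.

- If one policy becomes the sole holder, then $\Theta_t=\Psi(p_t^b,x_t^b)\le0$ by Lemma 6(b).
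- If $\pi^b$ remains the sole holder and $\xi_t>\xi_{t-1}$, then $x_t^b>x_{t-1}^b$. This forces $\xi_t=x_t^b=g(p_t^b)$, and Lemma 6(a) applies.
- If both now hold the token, then $\Theta_t=1-\Gamma\le\Theta_t'$ by Lemma 6(c).
- In the remaining cases $\Theta_t=\Theta_t'$.

Therefore $\mathbb E[\Theta_T]\le0$. Using Lemma 6(c) for the middle row, every row of the table satisfies

$$\Theta_T\ge\xi_T-\Gamma\,\mathbb Q(\pi^B\text{ holds the token at }T\mid f_T).$$

Taking expectations completes the proof. **Q.E.D.**

Summing Lemma 7 over tokens and demand paths gives

$$\sum_b\mathbb Q(B=b)\big(\mathbb E^b[\mathcal R(\hat\pi)]-\Gamma\,\mathbb E^b[\mathcal R(\pi^b)]\big)\le0 .$$

Thus every prior on the twins admits a common policy for which this average is nonpositive. There are finitely many deterministic common policies. The minimax theorem for finite zero-sum games [10] yields one mixture of them for which both bracketed terms are nonpositive.

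**THEOREM 3.** *For every pair of two-class twins, some common policy $\pi$ satisfies*

$$\mathbb E[\mathcal R(\pi)]\le\Gamma\,\mathbb E[\mathcal R(\pi^o)]$$

*in both. By Theorem 1, the constant $\Gamma$ cannot be reduced.*

This theorem concerns information rather than computation, since the band policy calls the two optimal policies.

## 5. Multi-Class Extension

Let there be $I\ge2$ classes with prices $r_1>\dots>r_I>0$. Forecasts and twins are defined as before.

### 5.1. With Fairness

Following [13], a policy is *fair* if it never, on one sample path, accepts one customer and rejects a higher-priced one while stock remains. In this subsection all policies, including $\pi^o$ and the clairvoyant seller, must be fair.

**THEOREM 4.** *Theorems 1, 2 and 3 hold for every $I\ge2$ under the fairness constraint.*

*Proof.* Fairness is vacuous when only Classes 1 and 2 arrive, so the lower bounds carry over. For the upper bound it suffices to redefine tokens so that the argument of §4.2 applies.

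Fix a demand path with $N$ customers. A *fair marking* labels customers accepted or rejected without regard to stock. It accepts every Class-1 customer and accepts nobody cheaper than a rejected customer. Sales go to the first $M$ accepted customers.

A fair marking with $k$ acceptances selects $k$ highest-priced customers. Let $W(k)$ be its revenue when ties favor earlier arrivals. We use three facts.

1. Every fair marking with $k$ acceptances earns at least $W(k)$. Delaying an acceptance in the cheapest accepted class can only replace that sale by one at least as valuable.
2. The function $W$ increases up to $k=M$ and is nonincreasing afterwards. Beyond that point, a new acceptance can only displace a sale at least as valuable.
3. Every fair policy extends to a fair marking that earns exactly $W(k)$. After a stock-out, mark an acceptance only when a fair marking requires it. The cheapest accepted class, unless it is Class 1, then has all its acceptances by the stock-out, so moving them earlier does not change revenue.

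It follows that the clairvoyant revenue is $\max W$. By Fact 2, $\max W-W(k)$ is a nonnegative combination of indicators $\mathbb 1(k\ge i)$ and $\mathbb 1(N-k\ge i)$ that vanish at a maximizer. This quantity equals the regret of $\pi^b$ under the extension in Fact 3, and it bounds the regret of every fair marking.

Now let $u_t,\bar u_t$ count marks of all classes. Let $U_t$ be $u_t$ plus the number of later customers whose acceptance is already forced. Define $\bar U_t$ likewise for rejections, and define tokens through $U_t$ and $\bar U_t$. These counts are nondecreasing in time and end at $k$ and $N-k$. They are determined by $D$ and the marks so far, which suffices because Lemma 7 conditions on $D$. Tokens held at time 0 have coefficient zero and can be ignored.

Let the band policy obey fairness when a decision is forced, and use Step 3 otherwise. A forced decision changes neither count. An unforced acceptance changes only $U_t$, and an unforced rejection changes only $\bar U_t$. For fixed $D$ and $t$, the count $U_t$ is a nondecreasing function of $u_t$, since $u_t$ determines the cheapest accepted class. Likewise $\bar U_t$ is a nondecreasing function of $\bar u_t$.

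Hence (9) holds, and Lemma 7 and the minimax step apply unchanged. **Q.E.D.**

### 5.2. Without Fairness

**THEOREM 5.** *Without the fairness constraint, for every integer $n\ge2$ there are three-class twins with $M=1$, $T=3$ and prices $(n^2+1,\,n^2,\,n^2-1)$ such that every common policy has regret ratio at least $n/2$ in one of them.*

*Proof.* A Class-2 customer arrives in period 1 and a Class-3 customer in period 2. Period 3 brings Class 1 with probability $1/n$, nobody with probability $1/n^2$, and Class 2 otherwise. Under $\mathbb P^1$, the outcome of period 3 is announced in period 2. Under $\mathbb P^0$ there is no announcement. The only information set reachable in both is the first, so these instances are twins.

Accepting in period 1 has expected regret $1/n$ in both. Under $\mathbb P^1$, rejecting and then using the announcement has expected regret $1/n^2$. Under $\mathbb P^0$, rejecting has expected regret at least 1. Indeed, accepting Class 3 loses at least 1, and waiting loses $n^2$ with probability $1/n^2$.

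A common policy that accepts in period 1 with probability $\theta$ therefore has ratio at least $\theta n$ under $\mathbb P^1$, and at least $(1-\theta)n$ under $\mathbb P^0$. **Q.E.D.**

## 6. Conclusion

Regret-parity is optimal among memoryless forecast-based policies, and no forecast-based policy lowers its guarantee below $\Gamma=1.90076\ldots$. A substantially better guarantee requires either restrictions on the instances or knowledge of how forecasts are revised.

Two questions remain. (a) Does one forecast-based policy guarantee $\Gamma$ on all two-class instances? Theorem 3 shows that a stronger lower bound cannot come from a single pair of twins. (b) How does the best guarantee depend on $M$? The inventory in our construction grows as the ratio approaches $\Gamma$.

## References

[1] Ball, M., M. Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Operations Research* **57**(4) 950–963.

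[2] Cetin, S., Y. Chen, D. A. Goldberg. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[3] Goldberg, D. A., Y. Chen. 2018. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

[4] Hoover, D. N., H. J. Keisler. 1984. Adapted probability distributions. *Transactions of the American Mathematical Society* **286**(1) 159–201.

[5] Karlin, A. R., M. S. Manasse, L. A. McGeoch, S. Owicki. 1994. Competitive randomized algorithms for nonuniform problems. *Algorithmica* **11**(6) 542–571.

[6] Kesselheim, T., M. Molinaro, K. Patton, S. Singla. 2026. Online algorithms via minimax and posterior matching. arXiv:2608.01616.

[7] Levi, R., M. Pál, R. O. Roundy, D. B. Shmoys. 2007. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research* **32**(2) 284–302.

[8] Lu, T. 2026. Tight lower bounds for online vertex cover under vertex arrivals. arXiv:2608.09210.

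[9] Ma, M., C. Tzamos. 2023. Buying information for stochastic optimization. *Proceedings of ICML 2023*.

[10] von Neumann, J. 1928. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen* **100** 295–320.

[11] Tang, Z. G. 2026. Optimal competitive ratio of two-sided online bipartite matching. arXiv:2602.18049.

[12] Wang, Y., S. C.-W. Wong. 2015. Two-sided online bipartite matching and vertex cover: Beating the greedy algorithm. *Proceedings of ICALP 2015*. Preliminary version: arXiv:1305.1694.

[13] Zhang, H., C. Shi, C. Qin, C. Hua. 2016. Stochastic regret minimization for revenue management problems with nonstationary demands. *Naval Research Logistics* **63**(6) 433–448.

## Appendix: Omitted Technical Proofs

*Proof of Lemma 1.* Since $q(y)=s^2/4-(y-\tfrac12)^2$ and $\tanh s=1/s$,

$$\int_0^1\frac{dy}{q(y)}=\frac2s\ln\frac{s+1}{s-1}=4 .$$

The symmetry $q(y)=q(1-y)$ gives $\int_0^1y\,dy/q(y)=2$, so $\varphi(0)\varphi(1)=c=q(0)$. Both $\varphi(y)\varphi(1-y)$ and $q(y)$ have logarithmic derivative $(1-2y)/q(y)$. Hence

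$$\varphi(y)\varphi(1-y)=q(y).$$

Together with $\varphi'=-y\varphi/q$, this yields

$$\frac d{dy}\varphi(1-y)=\tau(y),\qquad\tau'(y)=-\frac{c}{q(y)\varphi(y)},\qquad1-\tau(y)\tau(1-y)=\frac c{q(y)} .$$

Parts (a) and (b) follow.

For (c), integrate the identity

$$\Big(\frac{2y-1}{q}\Big)'=\frac{s^2}{q^2}-\frac2q$$

over $[0,1]$. Using $s^2=1+4c$, we get $\int_0^1q^{-2}\,dy=2/c$.

Put $H(y)=\int_0^yz\,q(z)^{-2}\,dz$. By symmetry $H(1)=1/c$. Moreover,

$$H(y)+H(1-y)=\frac1{q(y)}, \tag{10}$$

because the two sides agree at 0 and have the same derivative.

Let $G(y)=\varphi(0)\varphi(y)H(y)$. Then $G(0)=0$ and $G(1)=1$. By (10),

$$G'(y)=\varphi(0)\,\frac{y\varphi(y)}{q(y)}\Big(\frac1{q(y)}-H(y)\Big)=\varphi(0)\,\frac{y\,H(1-y)}{\varphi(1-y)}\ge0 .$$

So $G$ is the distribution function of a probability measure $\mu$, and $G'(1-y)=\kappa(y)G(y)$. By Fubini's theorem,

$$\int\mathcal A\psi\,d\mu=\int_0^1G(y)\kappa(y)\psi(1-y)\,dy=\int\psi\,d\mu .$$

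Finally, integration by parts, symmetry and (10) give

$$\int\tau\,d\mu=-\int_0^1\tau'G\,dy=\varphi(0)\,c\int_0^1\frac Hq\,dy=\frac{\varphi(0)\,c}2\int_0^1\frac{dy}{q^2}=\varphi(0)=\Gamma-1 .$$

**Q.E.D.**
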